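# Gaussian Filters Are Optimal for Asymmetric Hashing, for Points and for Set-Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An asymmetric locality sensitive hash family applies different functions to queries and to data points. Asymmetry is unavoidable when the query is a set of points, as in the set-query LSH (SLSH) of Kaplan and Tenenbaum. It also underlies hyperplane queries and time–space trade-offs.

We prove a dimension-free comparison theorem: every asymmetric filter is dominated, at all correlations simultaneously, by one that tests Gaussian projections. This characterizes, at exponential scale, the collision probabilities that can be achieved on the sphere. It also gives a formula for the optimal exponent $\rho$ of every continuous rotation-invariant similarity between a set of $k$ points and a point.

As special cases, the known data-independent trade-off $(c^2+1)\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}=2c$ for euclidean near neighbors is optimal, and so is its spherical version for every pair of thresholds. We also determine the optimal exponents for hyperplane queries and for the average euclidean distance. An analogous characterization holds over finite alphabets, and covers the Hamming and Jaccard similarities.

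## 1 Introduction

This paper asks how well a hash family can separate near points from far points when queries and data may be hashed differently.

A locality sensitive hash (LSH) family [12] makes near pairs collide with probability at least $p_1$, and far pairs with probability at most $p_2$. It yields a near neighbor structure with query time about $n^\rho$, where $\rho=\ln p_1/\ln p_2$. For the euclidean distance and approximation $c$, Andoni and Indyk [2] obtain $\rho\to1/c^2$. O'Donnell, Wu and Zhou [16], improving on [15], prove that this is optimal if the same function hashes both sides.

Many schemes are asymmetric. Examples are the H-hash for hyperplane queries [13], distance-sensitive hashing [5], and the filters that trade space for query time [3, 9]. Motivated by group recommendations, Kaplan and Tenenbaum [14] introduce *set-query LSH* (SLSH). Here the query is a set $Q$, and a set-to-point (s2p) similarity aggregates the similarities between its members and a data point. They construct families for several aggregations, and leave open the value of $\rho$ and whether it can be improved.

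The standard tools do not answer such questions. The proof in [16] needs the two hash functions to be equal. The asymmetric lower bounds in [3, 5, 9] use hypercontractivity or its reverse, which compare a correlated pair with an *independent* pair. They are tight when far points are orthogonal to the query, but for the euclidean distance they give only $\rho\ge1/(2c^2-1)$. For a set-query, the far points have a whole region of possible correlations, and we need to compare with all of them at once.

### Our contribution

We determine the optimal data-independent exponent for set-queries of any fixed size $k$.

**A comparison theorem.** Fix any asymmetric filter and any correlation between the query and the data point. Theorem 3 produces a quadratic function that equals the filter's exponent at this correlation and bounds it at every other one. There is no error term and no dependence on the dimension. These quadratic functions are the exponents of simple Gaussian filters.

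**The optimal exponent of every s2p similarity.** Let $\tau\in\mathbb R^k$ be the projection of a unit data point onto the span of the query. We show that, at exponential scale, the possible values of $\ln(1/\Pr[\text{collision}])$ are exactly the lower envelopes of the functions
$$\tau\mapsto\sum_i m_i\frac{(1-\langle v_i,\tau\rangle)^2}{1-|\tau|^2},\qquad m_i>0,\ |v_i|=1$$
(Theorem 7). The optimal $\rho$ is therefore given by an optimization problem in $k$ dimensions (Theorem 8). Up to a factor of 4, its value is determined by the hyperbolic distance between the near and far regions (Corollary 9).

**Point and hyperplane queries.** We prove that the data-independent trade-off of [3, 9] is optimal on the sphere for all thresholds, and in euclidean space (Theorem 10). To our knowledge, the spherical bound is new even for symmetric LSH. We also find the optimal exponent for hyperplane queries (Corollary 11).

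**Euclidean distances.** We obtain the corresponding formula for euclidean distances aggregated by any monotone norm (Theorem 12). For the average distance the optimum is exactly $1/c^2$ (Corollary 13). The scheme of [14] reduces this problem to random hyperplanes, whose exponent at small angles is about $1/c$.

**Hamming and Jaccard similarities.** Over finite alphabets, every family is dominated by one that samples blocks of coordinates and tests their empirical distributions (Theorem 14).

### Other related work

Chierichetti and Kumar [8] characterize the transformations that preserve symmetric LSH. Aumüller et al. [5] study the collision probabilities of asymmetric families, and give Gaussian constructions for annulus and hyperplane queries. Our construction is a multivariate version of the Gaussian filters in [3, 4, 5, 9]. Ahle and Knudsen [1] introduce supermajority filters for set similarity and prove them optimal for random instances. For point queries over bits, these are essentially the blocks of Theorem 14.

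The closest lower bound technique is that of Sağlam [17]. He compares $\langle v,M^tu\rangle$ for different $t$, where $M$ is symmetric and $M,u,v$ are nonnegative, by rerouting a conditioned random walk. His inequality is another route to the bound $1/c^2$ for asymmetric hashing of points, so we claim no novelty for that special case.

Our proofs use three known ideas. The hybrid variables come from Csiszár and Körner [10]. Changing the noise while keeping a path of marginals fixed is suggested by the fluid-dynamic form of the Schrödinger problem [7, 11]. Completing a square along the heat flow is the method of Borell [6].

Data-dependent schemes [3, 4] are outside our model, and for point queries they beat our lower bounds.

## 2 Preliminaries

We write $S_d$ and $B_d$ for the unit sphere and the closed unit ball of $\mathbb R^d$. A set-query is a tuple $Q=(q_1,\dots,q_k)$, possibly with repetitions, and $k$ is fixed. A *hash family* is a distribution over pairs of functions with a common countable range, one for data points and one for queries. All random functions are jointly measurable.

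**Definition 1 (SLSH).** Let $s$ be an s2p similarity, $s_1>s_2$, and $p_1,p_2\in(0,1)$. A hash family is an $(s_1,s_2,p_1,p_2)$-SLSH if the following hold.

1. If $s(Q,x)\ge s_1$ ($x$ is *near*), then $Q$ and $x$ collide with probability at least $p_1$.
2. If $s(Q,x)\le s_2$ ($x$ is *far*), then they collide with probability at most $p_2$.

The *optimal exponent* $\rho^*(s_1,s_2)$ is the infimum of $\liminf\,\ln p_1/\ln p_2$ over sequences of such families with $d\to\infty$ and $p_2\ge2^{-o(d)}$. The last condition is the usual one [16]. Concatenating independent hashes does not change the exponent, so we may assume $p_2\le1/2$. For a distance, we apply the definition to its negative.

### Positions

A *spherical similarity* is a continuous function of the inner products among $q_1,\dots,q_k,x\in S_d$, the same function for all $d$. A *frame* is a $d\times k$ matrix $U$ with orthonormal columns. Every set-query can be written as $Q=UR$, where $U$ is a frame and the *shape* $R$ is a $k\times k$ matrix with unit columns. The *position* of $x$ is $\tau=U^Tx\in B_k$.

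The inner products are the entries of $R^TR$ and $R^T\tau$. So a spherical similarity is a continuous function $s(R,\tau)$ on a compact set.

### Costs

For $v\in S_k$ and $\tau\in B_k$, let
$$\psi_v(\tau)=\frac{(1-\langle v,\tau\rangle)^2}{1-|\tau|^2}.$$
On the boundary we put $\psi_v(v)=0$ and $\psi_v=\infty$ elsewhere. A *cost* is a finite sum $\Psi=\sum_i m_i\psi_{v_i}$ with $m_i>0$, possibly empty. Costs are lower semicontinuous on $B_k$, and $\Psi(\lambda\tau)\to\Psi(\tau)$ as $\lambda\uparrow1$.

For $|\tau_0|<1$ we have $\psi_v(\tau_0)\ge(1-|\tau_0|)/(1+|\tau_0|)$. Hence a sequence of costs with at most $k+1$ terms and bounded values at $\tau_0$ has a subsequence that converges, on the open ball, to such a cost.

### Correlated Gaussians

Let $T$ be an $n\times n'$ matrix with $\|T\|<1$, and let $\Sigma_T=I-TT^T$. A *$T$-correlated pair* consists of a standard Gaussian $Y\in\mathbb R^{n'}$ and $X=TY+\Sigma_T^{1/2}Z$, where $Z$ is an independent standard Gaussian. For $a\in\mathbb R^n$ and $b\in\mathbb R^{n'}$, define
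$$J_T(a,b)=\tfrac12(a-Tb)^T\Sigma_T^{-1}(a-Tb),\qquad J^*_T(a,b)=J_{T^T}(b,a).$$
Factoring the density of $(X,Y)$ in the two possible orders gives
$$J_T(a,b)+\tfrac12|b|^2=J_T^*(a,b)+\tfrac12|a|^2.\tag{1}$$

For set-queries we take $Y\in\mathbb R^{d\times k}$ and $TY=Y\tau$, where $|\tau|<1$. Then $\Sigma_T=(1-|\tau|^2)I$. We call $U=Y(Y^TY)^{-1/2}$, $x=X/|X|$ a *$\tau$-random pair*.

**Lemma 2.** For fixed $\delta>0$, a $\tau$-random pair satisfies $|U^Tx-\tau|\le\delta$ with probability $1-e^{-\Omega(d)}$, uniformly in $\tau$.

*Proof.* The vector $U^Tx$ is a function of the Gram matrix of $(X,Y)/\sqrt d$. This function is uniformly continuous near the possible means of that matrix, and equals $\tau$ at its mean. Apply Bernstein's inequality to each entry. ∎

## 3 A comparison theorem for filters

A *filter* is a random pair of functions $f:\mathbb R^n\to[0,1]$ and $g:\mathbb R^{n'}\to[0,1]$. Let $P(T)=\mathbb E[f(X)g(Y)]$, where $(X,Y)$ is $T$-correlated and independent of $(f,g)$.

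**Theorem 3.** Let $p_X\ge\mathbb Ef(X)$ and $p_Y\ge\mathbb Eg(Y)$. Let $\|T_0\|<1$ and $P(T_0)>0$. There is a square-integrable random vector $(a,b)\in\mathbb R^n\times\mathbb R^{n'}$ such that:

1. $\ln\dfrac{p_Y}{P(T)}\le\mathbb EJ_T(a,b)$ for every $\|T\|<1$, with equality at $T=T_0$.
2. $\ln\dfrac{p_X}{P(T_0)}=\mathbb EJ^*_{T_0}(a,b)$.

The intuition is as follows. Condition a $T_0$-correlated pair on passing the filter, and move from $Y$ to $X$ through hybrids that contain a part of each. The two parts come from independent copies of the pair, so before conditioning, the law of a hybrid does not depend on the correlation. We can therefore reuse the same hybrids for every $T$.

*Proof.* We first find $(a,b)$ such that, for all $T$,
$$\ln\frac{P(T_0)}{P(T)}\le\mathbb E[J_T-J_{T_0}],\qquad \mathbb EJ_{T_0}\le\ln\frac{p_Y}{P(T_0)},\qquad \mathbb EJ^*_{T_0}\le\ln\frac{p_X}{P(T_0)}.\tag{2}$$
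We assume that $f,g\ge\eta>0$ and that their derivatives of each order are bounded uniformly over the filter. Appendix A removes this assumption.

**The hybrids.** Let $(X^1,Y^1)$ and $(X^2,Y^2)$ be independent $T_0$-correlated pairs. For $r\in[0,1]$, set
$$X=\sqrt r\,X^1+\sqrt{1-r}\,X^2,\qquad Y=\sqrt r\,Y^1+\sqrt{1-r}\,Y^2.$$
The pair $(X,Y)$ is $T_0$-correlated for every $r$. Let $\hat{\mathbb E}_r$ denote expectation after reweighting by $f(X)g(Y)/P(T_0)$. For functions of $(f,g,X,Y)$ it does not depend on $r$, and we omit the subscript.

The *hybrid* is $\Xi=(f,g,X^1,Y^2)$. Define
$$A=\nabla\ln f(X)+T_0\nabla\ln g(Y),\qquad B=T_0^T\nabla\ln f(X)+\nabla\ln g(Y),$$
and $(a_r,b_r)=\hat{\mathbb E}_r[(A,B)\mid\Xi]$. To sample $(a,b)$, choose $r$ uniformly and take $(a_r,b_r)$ under the reweighted law. This definition does not involve $T$.

**The interpolation.** Fix $T$, and let
$$h_r(z)=\ln\mathbb E_Zf\big(z+\sqrt{1-r}\,\Sigma_T^{1/2}Z\big),\qquad\zeta_r=\sqrt r\,X^1+\sqrt{1-r}\,TY^2,$$
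and $\Phi(r)=\hat{\mathbb E}_rh_r(\zeta_r)$. Write $K_Tf(y)=\mathbb E_Zf(Ty+\Sigma_T^{1/2}Z)$. Then $\Phi(1)=\hat{\mathbb E}\ln f(X)$ and $\Phi(0)=\hat{\mathbb E}\ln K_Tf(Y)$.

Before reweighting, $(X,Y,\zeta_r)$ is Gaussian with a covariance $C(r)$ that is affine in $r$. The blocks that vary have derivatives
$$\tfrac{d}{dr}\mathbb E\zeta_r\zeta_r^T=\Sigma_T,\qquad\tfrac{d}{dr}\mathbb E\zeta_rX^T=I-TT_0^T,\qquad\tfrac{d}{dr}\mathbb E\zeta_rY^T=T_0-T.$$
We apply the Gaussian interpolation formula $\frac{d}{dr}\mathbb EF=\mathbb E\,\partial_rF+\frac12\sum_{i,j}C'_{ij}\,\mathbb E\,\partial_{ij}F$ to $F=f(x)g(y)h_r(z)$. The heat equation gives
$$\partial_rh_r=-\tfrac12\operatorname{tr}(\Sigma_T\nabla^2h_r)-\tfrac12\nabla h_r^T\Sigma_T\nabla h_r,$$
so the second derivatives of $h_r$ cancel. With $u=\nabla h_r(\zeta_r)$, we get
$$\begin{aligned}\Phi'(r)&=\hat{\mathbb E}_r\Big[u^T\big((I-TT_0^T)\nabla\ln f(X)+(T_0-T)\nabla\ln g(Y)\big)-\tfrac12u^T\Sigma_Tu\Big]\\&=\hat{\mathbb E}_r\Big[u^T(A-TB)-\tfrac12u^T\Sigma_Tu\Big]\\&=\hat{\mathbb E}_r\Big[u^T(a_r-Tb_r)-\tfrac12u^T\Sigma_Tu\Big]\ \le\ \hat{\mathbb E}_rJ_T(a_r,b_r).\end{aligned}$$
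The third equality holds because $u$ is a function of $\Xi$, and the inequality follows by maximizing over $u$.

For $T=T_0$ the inequality is an equality. Indeed, $A-T_0B=\Sigma_{T_0}\nabla\ln f(X)$. Before reweighting, $X$ and $Y$ are independent given $\Xi$, and $X$ has conditional law $N(\zeta_r,(1-r)\Sigma_{T_0})$. Hence
$$\hat{\mathbb E}_r[\nabla\ln f(X)\mid\Xi]=\frac{\mathbb E[\nabla f(X)\mid\Xi]}{\mathbb E[f(X)\mid\Xi]}=u.$$
So $a_r-T_0b_r=\Sigma_{T_0}u$, and $u$ is the maximizer. Integrating over $r$, we obtain
$$\hat{\mathbb E}\ln\frac{f(X)}{K_Tf(Y)}\le\mathbb EJ_T(a,b),\quad\text{with equality at }T=T_0.\tag{3}$$

**The three inequalities.** After reweighting, $(f,g,Y)$ has density $g(Y)K_{T_0}f(Y)/P(T_0)$ with respect to its original law. By Jensen's inequality and (3),
$$\frac{P(T)}{P(T_0)}=\hat{\mathbb E}\frac{K_Tf(Y)}{K_{T_0}f(Y)}\ge e^{\mathbb E[J_{T_0}-J_T]},\qquad\frac{p_Y}{P(T_0)}\ge\hat{\mathbb E}\frac1{K_{T_0}f(Y)}\ge e^{\mathbb EJ_{T_0}},$$
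where the last step uses $f\le1$. These are the first two inequalities of (2).

Now exchange $(f,X)$ with $(g,Y)$, the first copy with the second, and $r$ with $1-r$. This preserves the hybrid and exchanges $A$ with $B$. So the third inequality holds for the same $(a,b)$.

**Removing the slack.** The inequalities (2) are linear in the second moment matrix $M$ of $(a,b)$, and every positive semidefinite matrix is a second moment matrix.

Let $e$ be a unit vector and $w=(e,T_0^Te)$. Then $J^*_{T_0}(w)=0$ and $J_{T_0}(w)>0$. By (1), $J_T(w)-J_{T_0}(w)=J_T^*(w)\ge0$. Adding a suitable multiple of $ww^T$ to $M$ thus makes the second inequality tight. It preserves the first and does not change the third.

In the same way, a vector $w=(T_0e,e)$ makes the third inequality tight without changing the second. The theorem follows. ∎

## 4 Similarity schemes

In this section we show that no hash family does better than a cost, and that every cost is attained. Consider a hash family whose queries are frames. Let $p(\tau)$ be its collision probability on a $\tau$-random pair.

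**Lemma 4.** If $|\tau_0|<1$ and $p(\tau_0)>0$, then there is a cost $\Psi$ with at most $k+1$ terms such that $p(\tau)\ge e^{-\Psi(\tau)}$ for all $|\tau|<1$, with equality at $\tau_0$.

*Proof.* Mark each hash value independently with probability $\eta$. Let $f(X)$ and $g(Y)$ indicate that the values of $x$ and of $U$ are marked. We apply Theorem 3 with $p_X=p_Y=\eta$ and $P=\eta\,(p+\eta(1-p))$. It gives $a\in\mathbb R^d$ and $b\in\mathbb R^{d\times k}$ with
$$\ln\frac1{p(\tau)+\eta(1-p(\tau))}\le\frac{\mathbb E|a-b\tau|^2}{2(1-|\tau|^2)},\tag{4}$$
and equality holds at $\tau_0$. Since $p_X=p_Y$, identity (1) gives $\mathbb E|a|^2=\mathbb E\|b\|_F^2$.

Let $M=\mathbb E[(a\ b)^T(a\ b)]$, a matrix of order $k+1$, and let $N=\operatorname{diag}(1,-1,\dots,-1)$. The matrix $M^{1/2}NM^{1/2}$ has trace zero, so it has zero diagonal in some orthonormal basis $(e_i)$. Put $w_i=M^{1/2}e_i$. Then $M=\sum_iw_iw_i^T$ and $w_i^TNw_i=0$, as in the decomposition of Sturm and Zhang [19].

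Each $w_i$ is therefore a multiple of some $(1,v_i)$ with $|v_i|=1$. Hence the right side of (4) is a cost with at most $k+1$ terms. Let $\eta\to0$ and pass to a convergent subsequence. ∎

### Slab-SLSH

**Definition 5 (Slab-SLSH).** Let $v\in S_k$ and $t>0$, and draw independent standard Gaussians $g_1,g_2,\dots\in\mathbb R^d$.

- A data point $x$ is hashed to the first $j$ with $|\langle g_j,x\rangle-t|\le1$.
- A frame $U$ is hashed to the first $j$ with $|U^Tg_j-tv|\le1$.

The *slab-SLSH* of a cost $\sum_im_i\psi_{v_i}$ at scale $L$ concatenates independent hashes of this form, with parameters $v_i$ and $t_i=\sqrt{2m_iL}$.

**Lemma 6.** Fix a cost $\Psi$ and $\lambda<1$. If $|U^Tx|\le\lambda$, the collision probability of slab-SLSH is $\exp(-L\Psi(U^Tx)+O(\sqrt L))$ as $L\to\infty$, uniformly in $d$, $U$ and $x$.

*Proof.* For one hash, the collision probability is the probability that $g_1$ passes both tests, divided by the probability that it passes at least one. The denominator is $\exp(-t^2/2+O(t))$.

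Let $\tau=U^Tx$. Within constant distance of $(t,tv)$, the density of $(\langle g_1,x\rangle,U^Tg_1)$ is $\exp(-t^2/2-t^2\psi_v(\tau)/2+O(t))$. So the ratio is $\exp(-t^2\psi_v(\tau)/2+O(t))$. Multiply over the terms of $\Psi$. ∎

### Achievable collision probabilities

Kaplan and Tenenbaum call a similarity achievable if it equals the collision probability of some family. The exponent $\rho$ depends only on ratios of logarithms, which suggests the following notion.

A continuous function $G\ge0$ on the open ball is *achievable in the exponent* if there are families in dimensions $d_j$, and scales $L_j\to\infty$ with $L_j=o(d_j)$, such that
$$\frac1{L_j}\ln\frac1{\Pr[U\text{ and }x\text{ collide}]}-G(U^Tx)\to0.$$
The convergence must be uniform over $|U^Tx|\le\lambda$, for each $\lambda<1$.

**Theorem 7.** A continuous $G\ge0$ is achievable in the exponent if and only if for every $\tau_0$ there is a cost $\Psi\ge G$ with $\Psi(\tau_0)=G(\tau_0)$. For $k=1$, this says that $wG$ is a concave function of $w^2$, where $w=\frac{1-\tau}{1+\tau}$.

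*Proof.* Suppose that $G$ is achievable. Lemma 2, the continuity of $G$, and $L_j=o(d_j)$ give $\ln(1/p_j(\tau))/L_j\to G(\tau)$ for every $\tau$. Apply Lemma 4 at $\tau_0$, divide the costs by $L_j$, and take a convergent subsequence.

Conversely, fix $\lambda<1$ and $\varepsilon>0$. By compactness, there are finitely many costs above $G$ whose minimum is at most $G+\varepsilon$ on $|\tau|\le\lambda$. Choose one of them uniformly and use its slab-SLSH. By Lemma 6, for large $L$ the normalized exponent is within $2\varepsilon$ of $G$ on this set. Let $\lambda\to1$ and $\varepsilon\to0$, and take $d\ge L^2$.

For $k=1$ the costs are $m_1w+m_2/w$ with $m_1,m_2\ge0$. After multiplication by $w$, these are exactly the affine functions of $w^2$ that are nonnegative on $(0,\infty)$. ∎

### The optimal exponent

For a spherical similarity $s$, define
$$V(s_1,s_2)=\sup_{R,\tau:\ s(R,\tau)\ge s_1}\ \inf\big\{\Psi(\tau):\ \Psi\text{ is a cost, and }\Psi(\tau')\ge1\text{ whenever }s(R,\tau')\le s_2\big\}.$$
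If $|\tau|=1$, a large multiple of $\psi_\tau$ shows that the infimum is zero. So only near positions in the open ball matter.

**Theorem 8.** For every spherical similarity, all $s_1>s_2$ and all $\delta>0$,
$$V(s_1+\delta,s_2-\delta)\le\rho^*(s_1,s_2)\le V(s_1,s_2).$$
The upper bound is approached by families whose $p_1$ and $p_2$ do not depend on $d$.

The function $u\mapsto V(s_1+u,s_2-u)$ is monotone. Thus $\rho^*=V$ at all but countably many points of each such line, and wherever $V$ is continuous.

*Proof.* **Lower bound.** Fix $R$ and $|\tau|<1$ with $s(R,\tau)\ge s_1+\delta$. An SLSH gives a family for frames by hashing $U$ as the set-query $UR$.

By Lemma 2 and the uniform continuity of $s$, we have $p(\tau)\ge(1-o(1))p_1$. Similarly,
$$p(\tau')\le p_2+e^{-\Omega(d)}=(1+o(1))p_2$$
uniformly over $|\tau'|<1$ with $s(R,\tau')\le s_2-\delta/2$.

Lemma 4 gives a cost with $\Psi(\tau)\le\ln(1/p_1)+o(1)$ and $\Psi(\tau')\ge\ln(1/p_2)-o(1)$ for all these $\tau'$. By radial limits, the latter bound holds for every $\tau'\in B_k$ with $s(R,\tau')\le s_2-\delta$. Divide $\Psi$ by this bound, and recall that $p_2\le1/2$. The infimum at $(R,\tau)$ in the definition of $V(s_1+\delta,s_2-\delta)$ is then at most $\liminf\,\ln p_1/\ln p_2$.

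**Upper bound.** Write $V=V(s_1,s_2)$ and fix $\varepsilon>0$. For each near pair $(R,\tau)$, choose a feasible cost $\Psi$ with $\Psi(\tau)<V+\varepsilon$.

For all $\lambda$ close to 1 and all $R'$ in a neighborhood $O$ of $R$, every position $\tau'$ that is far for $R'$ satisfies $\Psi(\lambda\tau')>1-\varepsilon$. Otherwise, a limit point of counterexamples would contradict lower semicontinuity. Fix such a $\lambda<1$ for which also $\Psi(\lambda\tau)<V+\varepsilon$. This last inequality persists in a neighborhood $O'$ of $\tau$.

The near pairs form a compact set, so finitely many products $O_j\times O'_j$ cover them. Let $\Psi_j$ and $\lambda_j$ be the corresponding parameters. Our family chooses $j$ uniformly and applies the slab-SLSH of $\Psi_j$ in $\mathbb R^{d+1}$:

- A data point $x$ is hashed as $(\lambda_jx,\sqrt{1-\lambda_j^2})$.
- A query $UR$ with $R\in O_j$ is hashed as $U$ with a zero row appended.
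- Any other query receives a value that no data point receives.

Lemma 6 gives, for large $L$, the bounds $p_1=e^{-L(V+2\varepsilon)}$ and $p_2=e^{-L(1-2\varepsilon)}$. Let $\varepsilon\to0$. ∎

The value $V$ has a geometric meaning. Regard the open ball as the Klein model of hyperbolic space, in which $\tau$ has distance $\operatorname{artanh}|\tau|$ from the origin. Let $\Delta$ be the infimum of the distance between a near and a far position of the same shape. This metric dominates the euclidean one and $s$ is uniformly continuous, so $\Delta>0$.

**Corollary 9.** We have $e^{-2\Delta}\le V(s_1,s_2)\le1/\cosh^2\Delta$. In particular, every spherical similarity has $\rho^*<1$ for all $s_1>s_2$.

*Proof.* Hyperbolic isometries act on $z=(1,\tau)/\sqrt{1-|\tau|^2}$ by Lorentz transformations. The function $\psi_v$ is the squared Lorentz product of $z$ with the null vector $(1,v)$. Hence isometries map costs to costs, and we may move a given near position to the origin, where $\psi_v=1$.

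At distance $D$ from the origin, $\psi_v\le e^{2D}$ and $(\psi_v+\psi_{-v})/2\ge\cosh^2D$. These give the lower and the upper bound, respectively. ∎

## 5 Point and hyperplane queries

Theorem 3 does not require $p_X=p_Y$, so it also bounds time–space trade-offs. We use the model of Christiani [9]. A family of filters is a random pair of sets $(A,B)$ with the following properties:

- Every data point lies in $A$ with probability at most $p_u$.
- Every query lies in $B$ with probability at most $p_q$.
- Both events occur with probability at least $p_1$ for near pairs, and at most $p_2$ for far pairs.

The resulting structure has query time about $n^{\rho_q}$ and space about $n^{1+\rho_u}$, where
$$\rho_q=\frac{\ln(p_q/p_1)}{\ln(p_q/p_2)},\qquad\rho_u=\frac{\ln(p_u/p_1)}{\ln(p_q/p_2)}.$$

**Theorem 10.** Let $(\rho_q,\rho_u)$ be a limit of the exponents of such families, with $d\to\infty$ and $2\le p_q/p_2\le2^{o(d)}$.

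1. On $S_d$, if near means $\langle q,x\rangle\ge\alpha$ and far means $\langle q,x\rangle\le\beta$, where $-1<\beta<\alpha<1$, then
$$(1-\alpha\beta)\sqrt{\rho_q}+(\alpha-\beta)\sqrt{\rho_u}\ge\sqrt{(1-\alpha^2)(1-\beta^2)}.$$
2. In $\mathbb R^d$, with distance thresholds $r$ and $cr$,
$$(c^2+1)\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge2c.$$

These match the data-independent constructions of [3, 9].

*Proof.* Let $\alpha'=\alpha+\delta$ and $\beta'=\beta-\delta$ for a small $\delta>0$. Apply the filters to normalized $tI$-correlated Gaussians, and let $P(t)$ be the probability that both pass. By Lemma 2, $P(\alpha')\ge(1-o(1))p_1$ and $P(\beta')\le p_2+p_qe^{-\Omega(d)}=(1+o(1))p_2$.

Write $\|a\|^2=\frac12\mathbb E|a|^2$. Theorem 3 with $T_0=\alpha'I$ gives
$$\ln\frac{p_q}{P(\alpha')}=\frac{\|a-\alpha'b\|^2}{1-\alpha'^2},\qquad\ln\frac{p_u}{P(\alpha')}=\frac{\|b-\alpha'a\|^2}{1-\alpha'^2},\qquad\ln\frac{p_q}{P(\beta')}\le\frac{\|a-\beta'b\|^2}{1-\beta'^2}.$$
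Apply the triangle inequality to the identity
$$(1-\alpha'^2)(a-\beta'b)=(1-\alpha'\beta')(a-\alpha'b)+(\alpha'-\beta')(b-\alpha'a).$$
Dividing by $\sqrt{(1-\alpha'^2)\ln(p_q/p_2)}$, and letting $d\to\infty$ and then $\delta\to0$, proves the first claim.

For the second, restrict the filters to a sphere of radius $r/\sqrt{2\eta}$. There $\alpha=1-\eta$ and $\beta=1-c^2\eta$. Divide the first inequality by $\eta$ and let $\eta\to0$. ∎

A hyperplane query with unit normal $q$ is treated in [13, 14] as the set-query $\{q,-q\}$. Its position is the single number $\langle q,x\rangle$, so we can take $k=1$.

**Corollary 11.** For point queries on the sphere with thresholds $-1<\beta<\alpha<1$,
$$\rho^*=\frac{(1-\alpha)(1+\beta)}{(1+\alpha)(1-\beta)}.$$
For hyperplane queries, where near means $|\langle q,x\rangle|\le\alpha$, far means $|\langle q,x\rangle|\ge\beta$, and $0<\alpha<\beta<1$,
$$\rho^*=\frac{(1+\alpha^2)(1-\beta^2)}{(1-\alpha^2)(1+\beta^2)}.$$

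*Proof.* Both expressions are continuous, so by Theorem 8 it suffices to compute $V$. The costs are $m_1w+m_2/w$, where $w(t)=\frac{1-t}{1+t}$.

For point queries, every cost satisfies $\Psi(\alpha)\ge\frac{w(\alpha)}{w(\beta)}\Psi(\beta)$. The cost $w/w(\beta)$ attains this bound.

For hyperplane queries, let $u=\frac12(w+1/w)=\frac{1+t^2}{1-t^2}$. The cost $u/u(\beta)$ gives $V\le u(\alpha)/u(\beta)$. Since $w(\beta)<w(\alpha)<w(-\beta)$, the vector $(w,1/w)$ at $\alpha$ is a nonnegative combination of its values at $\beta$ and $-\beta$. Adding the two coordinates shows that the coefficients sum to $u(\alpha)/u(\beta)$. So every feasible cost has $\Psi(\alpha)\ge u(\alpha)/u(\beta)$. ∎

## 6 Distance schemes

Let $\varphi$ be a monotone norm on $\mathbb R^k$ with $\varphi(1,\dots,1)=1$, and let
$$D(Q,x)=\varphi(|q_1-x|,\dots,|q_k-x|).$$
This includes the average and center distances of [14], and the $p$-th root of their $\ell_p$ distance. Let $\rho^*_\varphi(c)$ be the optimal exponent in $\mathbb R^d$ for thresholds $r$ and $cr$. By scaling, we take $r=1$.

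The position of a data point now consists of its projection $y$ onto a $(k-1)$-flat that contains $Q$, and its distance $h$ from this flat. Thus $z=(y,h)$ lies in the half-space $H=\mathbb R^{k-1}\times[0,\infty)$, and $Q\subset\partial H$. A *euclidean cost* is a function
$$\Psi(z)=\frac{m_0+\sum_im_i|z-v_i|^4}{h^2},\qquad m_i\ge0,\ v_i\in\partial H,$$
where $0/0=0$. Define
$$V_\varphi(c)=\sup_{Q\subset\partial H,\ D(Q,z)\le1}\ \inf\big\{\Psi(z):\ \Psi(z')\ge1\text{ whenever }D(Q,z')\ge c\big\}.$$

**Theorem 12.** For $0<\delta<c-1$, we have $V_\varphi(c+\delta)\le\rho^*_\varphi(c)\le V_\varphi(c-\delta)$.

Like the shrink-lift transformation of [14], the proof treats euclidean space as a small part of a sphere. We use stereographic projection, because it maps costs exactly to euclidean costs. The details are in Appendix B.

**Corollary 13.** For every $k$, $\varphi$ and $c>1$,
$$\frac1{c^2}\le\rho^*_\varphi(c)\le\frac{4c^2}{(c^2+1)^2}.$$
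The lower bound is exact in the following cases.

1. $\varphi$ is an $\ell_p$ mean with $1\le p\le2$. This includes the average distance.
2. $c>\sqrt2$.

*Proof.* For the lower bound, take $k$ copies of one point, restrict to a large sphere, and apply Corollary 11. For the upper bounds, Theorem 12 and continuity reduce the task to bounding $V_\varphi(c)$. Fix $Q$ and a near position $z=(y,h)$. We may assume $h>0$.

Since $h\le D(Q,z)\le1$ and $D$ is 1-Lipschitz, a far position $z'$ has $|z'-z|\ge(c-1)h$. Its hyperbolic distance from $z$ in the half-space model is therefore at least $\ln c$. The projection in Appendix B is the standard isometry to the Klein model. So the proof of Corollary 9 gives the bound $1/\cosh^2(\ln c)=4c^2/(c^2+1)^2$.

*Case 1.* Here $D^2$ is a concave, increasing, 1-homogeneous function of the squared distances. As in Weiszfeld's method [20], we bound it by its tangent at $z$. This gives
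$$D(Q,z')^2\le\theta|z'-v|^2+\theta',$$
with $\theta>0$, $\theta'\ge0$, $v\in\partial H$, and equality at $z'=z$. Every far $z'$ thus satisfies $|z'-v|\ge c|z-v|$.

Translate and scale so that $v=0$ and $|z|=1$, and let $u=(y/(1+h),0)$. Direct calculation gives $|z-u|^2/h=1-|u|^2$. Let $z'=(y',h')$ have norm $t\ge1$. The vector $2u+(0,(t^2-|u|^2)/t)$ has norm $(t^2+|u|^2)/t$. Applying Cauchy–Schwarz to it and $z'$ gives
$$|z'-u|^2\ge h'\,\frac{t^2-|u|^2}t\ge h'\,t\,(1-|u|^2).$$
Hence the cost $|z'-u|^4/h'^2$ is at least $c^2$ times larger at every far position than at $z$.

*Case 2.* Translate and scale so that $z=(0,1)$, and use the cost $|z'|^4/h'^2$. If it is less than $c^2$, then $z'$ lies in the ball with center $(0,t/2)$ and radius $t/2$, for some $t\in[\sqrt2,c)$. For every $q\in\partial H$,
$$|z'-q|\le\sqrt{|q|^2+t^2/4}+t/2\le t\sqrt{|q|^2+1}=t\,|z-q|.$$
With $\ell=\sqrt{|q|^2+1}$, the second inequality reduces to $\ell^2-1\le t^2\ell(\ell-1)$, which holds since $t^2\ge2$. So $D(Q,z')\le tD(Q,z)$, and $z'$ is not far. ∎

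## 7 Hamming and Jaccard similarities

Let data points be strings in $\mathcal X^d$ and queries be strings in $\mathcal Y^d$, for finite alphabets. The *type* of a pair is the empirical distribution of its coordinate pairs. For a set-query of $k$ bit vectors, take $\mathcal X=\{0,1\}$ and $\mathcal Y=\{0,1\}^k$. Every aggregation of Hamming or Jaccard similarities is then a function of the type.

Fix marginals $P_X$ and $P_Y$, and let $\mathcal P$ be the set of distributions with these marginals and full support. For distributions $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal Y$, let $W_P(\mu,\nu)$ be the minimum of $\mathrm{KL}(\pi\|P)$ over couplings $\pi$ of $\mu$ and $\nu$. A *discrete cost* is a function
$$\Psi(P)=m_0+\sum_im_iW_P(\mu_i,\nu_i)-\min\Big\{\sum_im_i\mathrm{KL}(\mu_i\|P_X),\ \sum_im_i\mathrm{KL}(\nu_i\|P_Y)\Big\},$$
with finitely many nonnegative weights. For a hash family, let $p(P)$ be the collision probability of a pair drawn from $P^d$.

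**Theorem 14.**

1. For every $d$, every hash family, and every $P_0\in\mathcal P$ with $p(P_0)>0$, there is a discrete cost $\Psi$ such that $p(P)\ge e^{-\Psi(P)}$ on $\mathcal P$, with equality at $P_0$.
2. For every discrete cost $\Psi$, there are families under which every pair of type $P$ collides with probability $e^{-L(\Psi(P)+o(1))}$ as $L\to\infty$. This holds uniformly in $d$ and on compact subsets of $\mathcal P$.

*Proof.* **Part 1.** For a nonempty rectangle $\omega=A\times B$, let $\theta_\omega$ be the probability that some hash value has preimages $A$ and $B$. Then $p(P)=\sum_\omega\theta_\omega P^d(\omega)$. Let $\pi$ be the law of $(\omega,X,Y)$ proportional to $\theta_\omega P_0^d(x,y)$ on $(x,y)\in\omega$. Put
$$\Xi_i=(\omega,Y_{\le i},X_{>i}),\qquad U_i=(\omega,Y_{<i},X_{>i}).$$
Thus $\Xi_{i-1}=(U_i,X_i)$ and $\Xi_i=(U_i,Y_i)$. Let $\pi_{iu}$ be the law of $(X_i,Y_i)$ given $U_i=u$. Let $\mu_{iu}$ and $\nu_{iu}$ be its marginals, and let $m_{iu}=\pi(U_i=u)$. Set
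$$I_X=\sum_{i,u}m_{iu}\mathrm{KL}(\mu_{iu}\|P_X),\qquad I_Y=\sum_{i,u}m_{iu}\mathrm{KL}(\nu_{iu}\|P_Y),$$
$$\kappa_i=\mathbb E_\pi\ln\frac{\pi(\Xi_i)}{\theta_\omega P_Y^i(Y_{\le i})P_X^{d-i}(X_{>i})}.$$

Conditioning $\Xi_{i-1}$ and $\Xi_i$ on $U_i$, and summing over $i$, gives $\kappa_d-\kappa_0=I_Y-I_X$. Each string has one hash value, so $\sum_\omega\theta_\omega P_X^d(A)\le1$. Jensen's inequality then gives $\kappa_0\ge0$, and likewise $\kappa_d\ge0$. Hence
$$\kappa_0-I_X=\kappa_d-I_Y\ge-\min\{I_X,I_Y\}.$$
It follows that $\Psi(P)=\kappa_0-I_X+\sum_{i,u}m_{iu}W_P(\mu_{iu},\nu_{iu})$ is a discrete cost.

Given $P$, construct a law $\pi'$ as follows. Draw $(\omega,X)$ from $\pi$. For $i=1,\dots,d$, given $U_i=u$ and $X_i$, draw $Y_i$ from the coupling that attains $W_P(\mu_{iu},\nu_{iu})$. By induction, each $\Xi_i$ has the same law under $\pi'$ as under $\pi$. In particular, $(X,Y)\in\omega$ almost surely. Jensen's inequality and the chain rule give
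$$\ln\frac1{p(P)}\le\mathbb E_{\pi'}\ln\frac{\pi'(\omega,X,Y)}{\theta_\omega P^d(X,Y)}=\Psi(P).$$

Since $\omega$ is a rectangle, the law of $Y_i$ given $(\omega,X,Y_{<i})$ under $\pi$ depends only on $(U_i,X_i)$. The same chain rule therefore gives
$$\ln\frac1{p(P_0)}=\kappa_0-I_X+\sum_{i,u}m_{iu}\mathrm{KL}(\pi_{iu}\|P_0)\ge\Psi(P_0),$$
so equality holds at $P_0$.

**Part 2.** A *trial* samples, for each $i\ge1$ with $m_i>0$, a block of $\lceil m_iL\rceil$ coordinates with replacement. A data point passes if its empirical distribution on each block is within $L^{-1/2}$ of $\mu_i$. A query passes if the same holds with $\nu_i$. Each side is hashed to the index of the first trial that it passes.

For a pair of type $P$, the sampled coordinate pairs are independent with law $P$. By the method of types, both sides pass with probability $\exp(-L\sum_im_iW_P(\mu_i,\nu_i)+o(L))$. The exponents for the two sides separately are the two sums inside the minimum in $\Psi$. Taking the ratio as in Lemma 6 gives the exponent $\Psi-m_0$.

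Finally, with probability $1-e^{-m_0L}$, give every query a value that no data point receives. ∎

## 8 Conclusions and directions for future work

We characterized the collision probabilities of asymmetric hashing at exponential scale, on the sphere and over finite alphabets. This gives optimal exponents for set-queries of fixed size, and the optimal data-independent trade-off for point queries.

Two questions about set-queries remain. First, our families guess the position of the near point, so their collision probabilities deteriorate with $k$. It would be useful to know the best exponent when $1/p_1$ must be polynomial in $k$. Second, the ellipsoid queries of [14] have $d$ axes. Theorem 3 still applies to them, but Lemmas 2 and 6 do not, and we have not determined their optimal exponent.

## A Missing part of Section 3

We prove (2) for an arbitrary filter. It suffices to treat $p_X=\mathbb Ef(X)$ and $p_Y=\mathbb Eg(Y)$.

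Replace $f$ by $f_\eta(x)=\eta+(1-\eta)\mathbb E_Zf(x+\eta Z)$, and similarly for $g$. These functions satisfy the assumptions of Section 3, so (2) holds for them with some second moment matrix $M_\eta$.

As $\eta\to0$, the functions $f_\eta$ and $g_\eta$ converge to $f$ and $g$ almost everywhere. By bounded convergence, $P(T)$, $p_X$ and $p_Y$ converge to their original values.

The quadratic form $J_{T_0}+J^*_{T_0}$ is positive definite, since $a=T_0b$ and $b=T_0^Ta$ force $a=b=0$. The last two inequalities of (2) therefore keep $M_\eta$ bounded. Any limit point is positive semidefinite and satisfies (2) for every $T$. ∎

## B Missing proof from Section 6

*Proof of Theorem 12.* For $\varepsilon>0$, let $D_\varepsilon=D/(2\varepsilon)$ on the unit sphere. Its negative is a spherical similarity. Let $V_\varepsilon(r_1,r_2)$ be its value $V$ for the distance thresholds $r_1<r_2$. Fix $\kappa>0$ with $\varphi\ge\kappa\|\cdot\|_\infty$.

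**From hash families to the sphere.** The space $\mathbb R^d$ contains a sphere of radius $1/(2\varepsilon)$. So Theorem 8 gives
$$\rho^*_\varphi(c)\ge V_\varepsilon(1-\gamma,c+\gamma)\quad\text{for all small }\gamma>0.\tag{5}$$

For the other direction, map $\mathbb R^d$ into the unit sphere of $\ell_2$ so that points at distance $u$ have inner product $e^{-2\varepsilon^2u^2}$ [18]. After division by $2\varepsilon$, their distance is
$$u_\varepsilon=\frac{\sqrt{2-2e^{-2\varepsilon^2u^2}}}{2\varepsilon}.$$
This is increasing in $u$ and at most $u$, and $u_\varepsilon/u\to1$ uniformly on bounded ranges.

Near pairs therefore have $D_\varepsilon\le1$. For small $\varepsilon$, far pairs have $D_\varepsilon\ge c-\gamma$. This follows from the uniform convergence if all $k$ distances are at most $2c/\kappa$, and from $\varphi\ge\kappa\|\cdot\|_\infty$ otherwise.

The construction in Theorem 8 uses only Gaussian projections, so it also works in $\ell_2$. Hence
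$$\rho^*_\varphi(c)\le V_\varepsilon(1,c-\gamma).\tag{6}$$

**Matching the costs.** For $z=(y,h)\in H$, let
$$\sigma(z)=\frac{(2y,\ |z|^2-1,\ 2h)}{1+|z|^2}\in S_{k+1},$$
and let $\tau(z)$ consist of the first $k$ coordinates. The map $\tau$ is a homeomorphism from $H\cup\{\infty\}$ onto $B_k$. We have
$$\sqrt{1-|\tau(z)|^2}=\frac{2h}{1+|z|^2},\qquad|\sigma(z)-\sigma(v)|^2=\frac{4|z-v|^2}{(1+|z|^2)(1+|v|^2)}.$$
For $v\in\partial H$, it follows that
$$\psi_{\tau(v)}(\tau(z))=\frac{|z-v|^4}{(1+|v|^2)^2h^2},\qquad\psi_{\tau(\infty)}(\tau(z))=\frac1{h^2}.$$
The class of euclidean costs is invariant under scaling and under translations of $\partial H$. So for every $\varepsilon$, the map $z\mapsto\tau(\varepsilon z)$ identifies it with the class of costs.

**Matching the near and far regions.** By a translation in $H$, or a rotation in $B_k$, assume that $q_1$ corresponds to $0$. Under the identification above, $D_\varepsilon$ aggregates the distances
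$$\frac{|z-q_i|}{\sqrt{(1+\varepsilon^2|z|^2)(1+\varepsilon^2|q_i|^2)}}.$$

Fix the thresholds and let $\varepsilon$ be small. If a query has a near position for $D$ or for $D_\varepsilon$, then the query and its near positions lie in a ball whose radius is independent of $Q$ and $\varepsilon$. Outside a larger such ball, every position is far for both distances. Inside it, $D_\varepsilon=(1+O(\varepsilon^2))D$. The constraint on a cost at $\tau(\infty)$ follows from the other constraints by a radial limit.

Thus, for every small $\gamma'>0$ and all sufficiently small $\varepsilon$,
$$V_\varphi(r_2/r_1+\gamma')\le V_\varepsilon(r_1,r_2)\le V_\varphi(r_2/r_1-\gamma').$$
Combining this with (5) and (6), for $\gamma$ and $\gamma'$ small in terms of $\delta$, proves the theorem. ∎
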